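# On the Price of an Unknown Error Bound Order in Trilevel Hierarchical Generalized Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider trilevel hierarchical generalized variational inequalities with bounded maximal monotone mappings on a compact convex set, whose bottom level satisfies a Hölder-type error bound of order $M\in(0,1]$. The subgradient method of Lampariello, Sagratella and Sasso is tuned with the value of $M$. We determine what can be achieved without this value, in terms of dimension-free worst-case bounds on the three Minty gaps after $N$ oracle calls. One method, possibly randomized, can have error at most $N^{-r(M)+o(1)}$ for every $M$ if and only if, for some $c\in[0,1/4]$,

$$r(M)\le\min\Big\{c,\ \frac M4,\ \Big(\frac{M}{2(1-M)}-c\Big)_+\Big\}\qquad\text{for all }M.$$

Hence, not knowing an order in $[M_0,1]$ costs nothing in the exponent exactly when $M_0\ge\sqrt2-1$. No method has a polynomial rate for all orders, and every method with complexity $\mathcal O(\delta^{-8})$ for $M=1$ has worst-case error bounded away from zero for $M\le1/5$. We obtain analogous characterizations under the Stampacchia error bound and for three nested convex minimization problems.

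**Keywords:** Generalized variational inequality; hierarchical variational inequality; error bound; adaptivity; lower complexity bound.

## 1 Introduction

In a trilevel hierarchical Generalized Variational Inequality (GVI), three monotone problems are ranked by priority, and each is posed on the solution set of the one below. The Tikhonov approach to such problems goes back to [2] for minimization; see also [14]. It combines the three mappings with vanishing weights, whose relative speed depends on how well the bottom level is conditioned.

For two levels, complexity bounds in terms of Minty gaps require no error bound [8, 13]; see [5] for recent developments. For three levels, Lampariello, Sagratella and Sasso [9] introduce an error bound of order $M\in(0,1]$ on the bottom level. They prove complexity $\mathcal O(\delta^{-4(1+M)/M})$, which is $\mathcal O(\delta^{-8})$ for $M=1$. Their parameter sequences depend on $M$. However, one of their main sufficient conditions, that the bottom level minimizes a convex semialgebraic function, only says that some order exists.

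In single-level convex minimization, an unknown growth order costs at most logarithmic factors [7, 12], and one might expect the same here. Our goal is to show that it does not, and to compute the cost. We characterize the functions $r$ for which one black-box method has dimension-free worst-case error at most $N^{-r(M)+o(1)}$ on all orders simultaneously. They are the functions dominated by a member of a one-parameter family. With $\kappa(M)=M/(2(1-M))$, the results are as follows.

| Setting | Exponent for known $M$ | Family of exponents for unknown $M$ | No loss on $[M_0,1]$ if and only if |
|---|---|---|---|
| GVIs, error bound of [9] | $\frac M4$ | $\min\{c,\frac M4,(\kappa(M)-c)_+\}$ | $M_0\ge\sqrt2-1$ |
| GVIs, Stampacchia error bound | $\frac M{4(1+M)}$ | $\min\{c,\frac M{4(1+M)},(\frac M2-c)_+\}$ | $M_0\ge\frac{\sqrt{17}-1}8$ |
| Convex minimization, optimal-value error bound, function values available | $\frac M2$ | $\min\{c,\frac M2\}$ if $\kappa(M)\ge c$, and $0$ otherwise | $M_0\ge\frac12$ |

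Our subject is the last two columns. The known-order exponents are one of the constraints in the characterization, and we derive them along the way. For the first row, the upper and lower bounds are nonasymptotic and match up to constants and a factor $\log\log N$ in the number of calls. The lower bounds let the dimension grow with $N$, so they do not exclude convergence on a fixed problem.

The thresholds reflect two scales. While solving the hierarchy, a method resolves the bottom solution set to within $N^{-M/2}$. It can check a single candidate point at the finer scale $N^{-\kappa(M)}$, and this leaves room for some adaptation. Below the finer scale, a problem of order $M$ can imitate one of order one, and the top level amplifies the undetected displacement.

We know of no earlier result on adaptation to the order in trilevel problems. The closest impossibility result is [17], where hidden coordinates conceal the optimal value of a simple bilevel program without an error bound. Our lower bounds use that idea, a modification of the Nemirovsky–Yudin function [10], and random frames as in [16]. Our method runs the iteration of [9] with constant parameters. For known $M$, the middle-level weight has the order identified in [15] for bilevel minimization. The use of distance travelled as a certificate, with bisection on a logarithmic scale, comes from [3]. Polynomial costs of adaptation are known in stochastic optimization [4] and bandit problems [6], and limited windows of adaptation are known for confidence sets [1]. Those settings involve noise, whereas our oracle is exact.

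Section 2 states the problem, the oracle model and the method. Sections 3 and 4 give upper and lower bounds for the gaps, and Section 5 derives the attainable rates. Section 6 treats the two related error bounds. Three technical lemmas are in Appendix A.

## 2 Problem Definition

For $H:\mathbb R^n\rightrightarrows\mathbb R^n$ and a compact convex set $X$, the solution set of the GVI and its Minty gap function are

$$\mathrm{SOL}(H,X)\triangleq\{v\in X:\ \exists h_v\in H(v),\ h_v^\top(y-v)\ge0\ \ \forall y\in X\},$$

$$\Gamma^{H,X}(z)\triangleq\max_{v\in X}\max_{h_v\in H(v)}h_v^\top(z-v).$$

A problem is a quadruple $(Y,F,G,T)$. Setting $S_1\triangleq\mathrm{SOL}(F,Y)$ and $S_2\triangleq\mathrm{SOL}(G,S_1)$, one seeks a point of $\mathrm{SOL}(T,S_2)$.

**Assumption 1.**

- *The set $Y\subset\mathbb R^n$ is nonempty, compact and convex, with diameter at most $1$.*
- *The mappings $F,G,T$ are maximal monotone. At points of $Y$ their values are nonempty and lie in the unit ball.*

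The unit bounds are a normalization of the setting of [9]. Each mapping has a nonempty, compact and convex solution set on every nonempty compact convex subset of $Y$ [9, Proposition 16]. For $z\in Y$ we write $d(z)\triangleq\operatorname{dist}(z,S_1)$ and use the optimality measure of [9]:

$$E(z)\triangleq\max\{\Gamma^{F,Y}(z),\ \Gamma^{G,S_1}(z),\ \Gamma^{T,S_2}(z)\}\in[0,1].$$

For $M\in(0,1]$ and $\beta\ge1$, let $\mathcal P(M,\beta)$ be the class of problems, in any dimension, that satisfy Assumption 1 and the error bound of [9]:

$$d(y)\le\beta\big(f_y^\top(y-v)\big)^M\qquad\forall y\in Y,\ f_y\in F(y),\ v\in S_1.\tag{1}$$

Since $0\le f_y^\top(y-v)\le1$, we have $\mathcal P(M',\beta)\subseteq\mathcal P(M,\beta)$ whenever $M\le M'$.

A *method with budget $N$* knows $Y$, calls an oracle at $N$ or fewer adaptively chosen points $y\in Y$, and outputs $z\in Y$. It may be randomized, with measurable rules. The oracle returns the sets $F(y),G(y),T(y)$, although our upper bounds need only one arbitrary element of each. The worst-case error of the method is

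$$R(M,\beta)\triangleq\sup_{\mathcal P(M,\beta)}\mathbb E\,[E(z)].$$

**Definition 2.** *A function $r:(0,1]\to[0,\infty)$ is attainable if there is a sequence of methods, one for each budget $N$, whose worst-case errors satisfy $R_N(M,\beta)\le N^{-r(M)+o(1)}$ for every fixed $M$ and $\beta$.*

We use the notation $t_+\triangleq\max\{t,0\}$ and

$$\kappa(M)\triangleq\frac M{2(1-M)},\qquad\Phi_M(N,\delta)\triangleq\min\Big\{1,\ \delta+N^{-M/4}+\frac{N^{-\kappa(M)}}\delta\Big\},$$

with the conventions $\kappa(1)=+\infty$ and $N^{-\infty}=0$.

Our method uses two routines. Fix an integer $K\ge1$ and a point $y_1\in Y$, and put $\varepsilon\triangleq K^{-1/2}$. We denote by $P_X$ the Euclidean projection on $X$.

- $\mathrm{Solve}(\zeta)$ sets $\eta=\varepsilon/\zeta^2$, computes
$$y_{j+1}=P_Y\Big(y_j-\tfrac\varepsilon3\big(f_{y_j}+\eta(g_{y_j}+\zeta t_{y_j})\big)\Big),\qquad j=1,\dots,K,$$
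with $f_{y_j}\in F(y_j)$, $g_{y_j}\in G(y_j)$, $t_{y_j}\in T(y_j)$, and returns $\frac1K\sum_{j=1}^Ky_j$.
- $\mathrm{Test}(z,\rho)$ sets $p_1=z$, computes
$$p_{j+1}=P_Y(p_j-\rho\varepsilon f_{p_j}),\qquad f_{p_j}\in F(p_j),\quad j=1,\dots,K,$$
and accepts if and only if $\|p_j-z\|\le3\rho$ for all $j\le K+1$.

**Algorithm 1: Tested Tikhonov Method**

> **Data:** $K\ge1$, $\delta\in[K^{-1/4},1]$, $y_1\in Y$
>
> $J\leftarrow\lfloor\log_2(1/\delta)\rfloor$; $\ i_0\leftarrow0$; $\ i_1\leftarrow J+1$; $\ z\leftarrow y_1$;
>
> **while** $i_1-i_0>1$ **do**
>
> $\quad i\leftarrow\lfloor(i_0+i_1)/2\rfloor$; $\ z'\leftarrow\mathrm{Solve}(2^{-i})$;
>
> $\quad$**if** $\mathrm{Test}(z',4^{-i})$ accepts **then** $(i_0,z)\leftarrow(i,z')$ **else** $i_1\leftarrow i$;
>
> **return** $z$

Neither $M$ nor $\beta$ is an input. The parameter $\delta$ is the accuracy sought on the best-conditioned problems.

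## 3 Upper Bounds for the Optimality Gaps

The analysis uses (1) only through the following consequence.

**Lemma 3.** *Every problem in $\mathcal P(M,\beta)$ has the following property: for each $y\in Y$ there are $q\in Y$ and $f_q\in F(q)$ with*

$$\|y-q\|\le d(y),\qquad f_q^\top(y-q)\ge\Big(\frac{d(y)}{2\beta}\Big)^{1/M}.\tag{2}$$

*Proof.* Let $v=P_{S_1}(y)$ and $q=(y+v)/2$. Then $d(q)=d(y)/2$ and $y-q=q-v$. Apply (1) at $q$. □

In the rest of this section we assume only Assumption 1 and (2). Define

$$\omega\triangleq2\beta(5\varepsilon)^M,\qquad\Delta\triangleq\omega^{1/(1-M)}\ \text{ if }M<1,\qquad\Delta\triangleq0\ \text{ if }M=1.$$

For fixed $M$ and $\beta$, we have $\omega=\mathcal O(K^{-M/2})$ and $\Delta=\mathcal O(K^{-\kappa(M)})$. The right-hand side of the second inequality in (2) equals $5\varepsilon(d(y)/\omega)^{1/M}$.

**Proposition 4.** *Let $\zeta\in[K^{-1/4},1]$ and $z=\mathrm{Solve}(\zeta)$. Then:*

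*(a) $E(z)\le4\zeta+d(z)/\zeta$;*

*(b) if $\zeta^2\ge\omega$, then $d(z)\le\zeta^2$.*

*Proof.* Since $\eta,\zeta\le1$, the step directions have norm at most $3$. Lemma 15 and monotonicity give

$$(f_v+\eta g_v+\eta\zeta t_v)^\top(z-v)\le3\varepsilon=3\eta\zeta^2\tag{3}$$

for all $v\in Y$, $f_v\in F(v)$, $g_v\in G(v)$ and $t_v\in T(v)$.

(a) Let $\hat z=P_{S_1}(z)$. By monotonicity, $f_v^\top(\hat z-v)\le0$ for all $v\in Y$ and $f_v\in F(v)$. Hence $\Gamma^{F,Y}(z)\le d(z)$.

For $v\in S_1$, choose $f_v$ with $f_v^\top(z-v)\ge0$. Then (3) gives $g_v^\top(z-v)\le3\zeta^2+\zeta\le4\zeta$ for every $g_v\in G(v)$.

For $v\in S_2$, choose in addition $g_v$ with $g_v^\top(\hat z-v)\ge0$, so that $g_v^\top(z-v)\ge-d(z)$. Then (3) gives $t_v^\top(z-v)\le3\zeta+d(z)/\zeta$ for every $t_v\in T(v)$.

(b) Take $v=q$ in (3), where $q$ is given by (2) for $y=z$. We obtain

$$5\varepsilon\big(d(z)/\omega\big)^{1/M}\le3\varepsilon+2\eta\,d(z)=\varepsilon\big(3+2d(z)/\zeta^2\big).$$

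If $d(z)>\zeta^2\ge\omega$, the left-hand side is at least $5\varepsilon d(z)/\zeta^2$, which exceeds the right-hand side. □

If $M$ and $\beta$ are known, one run with $\zeta^2=\min\{\omega,1\}$ therefore gives $E(z)\le5\sqrt\omega$. When they are unknown, the test takes the place of (b).

**Proposition 5.** *Let $z\in Y$ and $\rho>0$.*

*(a) If $d(z)\le\rho$, then $\mathrm{Test}(z,\rho)$ accepts.*

*(b) If $\mathrm{Test}(z,\rho)$ accepts and $\omega\le1$, then $d(z)\le13\rho+\Delta$.*

*Proof.* (a) Let $v=P_{S_1}(z)$. Since $f_{p_j}^\top(p_j-v)\ge0$, Lemma 15 gives $\|p_j-v\|^2\le d(z)^2+\rho^2\le2\rho^2$ for all $j\le K+1$. Thus $\|p_j-z\|\le(1+\sqrt2)\rho$.

(b) Let $\bar p=\frac1K\sum_{j=1}^Kp_j$ and $\bar d=d(\bar p)$. Acceptance gives $\|\bar p-z\|\le3\rho$. Take $q,f_q$ from (2) for $y=\bar p$. By Lemma 15 and monotonicity,

$$\begin{aligned}\frac{2\rho}\varepsilon f_q^\top(\bar p-q)&\le\|z-q\|^2-\|p_{K+1}-q\|^2+\rho^2\\&\le2\|z-q\|\,\|z-p_{K+1}\|+\rho^2\le6\rho(\bar d+3\rho)+\rho^2.\end{aligned}$$

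Hence $5(\bar d/\omega)^{1/M}\le3\bar d+10\rho$. If $\bar d>10\rho$, this implies $(\bar d/\omega)^{1/M}<\bar d$, that is, $\bar d^{\,1-M}<\omega$. For $M=1$ this contradicts $\omega\le1$, and for $M<1$ it gives $\bar d<\Delta$. So $\bar d\le10\rho+\Delta$ in all cases, and $d(z)\le\bar d+3\rho$. □

**Theorem 6.** *Algorithm 1 makes at most $2K\lceil\log_2(J+1)\rceil$ oracle calls, and its output satisfies*

$$E(z)\le34\max\{\delta,\sqrt\omega\}+\Delta/\delta.\tag{4}$$

*Consequently, for every $N\ge16$ and $\delta\in(0,1]$ there is a deterministic method with budget $N$ such that, for all $M$ and $\beta$ simultaneously,*

$$R(M,\beta)\le C(M,\beta)\,\Phi_M\Big(\frac N{\log\log N},\delta\Big),$$

*where $C(M,\beta)$ depends only on $M$ and $\beta$.*

*Proof.* Each pass of the loop costs $2K$ calls, and bisection takes at most $\lceil\log_2(J+1)\rceil$ passes. Since $E\le1$, we may assume $\omega\le1$.

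Let $\zeta=2^{-i_0}\ge\delta$ at termination. If $i_0=J$, then $\zeta<2\delta$. Otherwise the index $i_0+1$ was tried and rejected, so Propositions 4(b) and 5(a) give $(\zeta/2)^2<\omega$. In both cases $\zeta\le2\max\{\delta,\sqrt\omega\}$.

If $i_0\ge1$, the output was accepted with $\rho=\zeta^2$, and Propositions 4(a) and 5(b) give $E(z)\le17\zeta+\Delta/\zeta$. If $i_0=0$, this inequality is trivial. This proves (4).

For the last claim, let $Q=\lceil\log_2(1+\log_2N)\rceil$ and $K=\lfloor N/(2Q)\rfloor$. Run Algorithm 1 with $\max\{\delta,K^{-1/4}\}$ in place of $\delta$, and note that $K^{-1/4}\le K^{-M/4}$. □

## 4 Lower Bounds for the Optimality Gaps

We construct two problems, $A$ and $B$, that $N$ calls do not distinguish. The middle level of $A$ and the top level of $B$ will require incompatible values of one coordinate. We work on the ball $Y$ of radius $6$ centered at the origin, and rescale at the end.

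Let $m=2N$ and write $y=(u,w,x)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$. Let $a_1,\dots,a_{m+1}$ be an orthonormal frame in $\mathbb R^{n-2}$, and put $x_i\triangleq a_i^\top x$. For $1\le k\le m$ define

$$\tau_k\triangleq(7m)^{-k},\qquad\theta_k\triangleq1-\frac k{2m},\qquad\sigma_k(x)\triangleq\max_{\lambda\in\mathbb R^k_+,\ \|\lambda\|=1}\ \sum_{i=1}^k\lambda_i(x_i+\tau_i),$$

and let

$$\sigma(x)\triangleq\max_{k\le m}\theta_k\sigma_k(x),\qquad C\triangleq\{x:\ x_i\le-\tau_i\ \ \forall i\le m\}.$$

By Lemma 16, the convex function $\sigma$ reveals one frame vector per call, like the function of [10]. Unlike that function, it grows away from $C$ with a slope that does not depend on $m$.

**Bottom level.** We take $F_A=\partial\varphi_A$ and $F_B=\partial\varphi_B$ in one of two ways.

- *Case I (equal orders).* For $M\in(0,1]$, let $\alpha=N^{-1/2}$, $\rho=\alpha^M$, and
$$\varphi_A(y)=\varphi_B(y)=\max\{\sigma(x)+\alpha(1-u/\rho)_+,\ -u,\ 0\}.$$
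- *Case II (different orders).* For $M\in(0,1)$, let $\alpha=N^{-1/(2(1-M))}$, $\rho=\alpha^M=\alpha\sqrt N=N^{-\kappa(M)}$, and
$$\varphi_A(y)=\max\{\sigma(x),0\},\qquad\varphi_B(y)=\max\{\sigma(x),-\alpha\}.$$

In both cases $\alpha\le\rho\le\alpha\sqrt N\le1$.

**Middle and top levels.** Fix $s\in[\sqrt\rho,1]$ and set

$$\mu\triangleq\frac\rho{2s^2}\le\frac12,\qquad\tau\triangleq\frac{s\tau_m}4,\qquad\ell(x)\triangleq-\frac\rho{2\alpha N}\sum_{i=N+1}^{m}(x_i+\tau_i).$$

Consider the convex functions

$$\psi_0(y)\triangleq|u|+\frac\mu2w^2,\qquad\psi_B(y)\triangleq|u|+\max\Big\{\frac\mu2w^2,\ \ell(x)+\mu sw-\frac\mu2s^2\Big\}.$$

The two problems are completed by

$$G_A(y)\triangleq\partial\psi_0(y)+\mu(x_{m+1}-\tau)_+\,(0,-2,a_{m+1}),\qquad G_B\triangleq\partial\psi_B,\qquad T_A=T_B\equiv(0,1,0).$$

Finally, let $x^\circ\triangleq-\sum_{i\le m}(\tau_i+2\alpha)a_i$. Then $\sigma(x^\circ)=-\alpha$, $\ell(x^\circ)=\rho$, and $\|x^\circ\|\le\frac1{13}+2\sqrt2<3$.

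**Proposition 7.** *In both cases, all the mappings are maximal monotone and have norm at most $12$ on $Y$. Each $\varphi\in\{\varphi_A,\varphi_B\}$ attains its minimum over $\mathbb R^n$ at all points $(0,w,x^\circ+\xi a_{m+1})$ with $w,\xi\in\mathbb R$, and*

$$\operatorname{dist}(y,\operatorname{argmin}_Y\varphi)\le228\,(\varphi(y)-\min\varphi)^M\qquad\forall y\in Y.\tag{5}$$

*For $\varphi_A$ in Case II, (5) holds with exponent $1$.*

*Proof.* Except for $G_A$, the mappings are subdifferentials of finite convex functions. The mapping $G_A$ is the product of $\partial|\cdot|$ in the variable $u$ and the continuous map

$$(w,x)\mapsto\mu\,(w-2\xi,\ \xi a_{m+1}),\qquad\xi=(x_{m+1}-\tau)_+.$$

This map is monotone, hence maximal monotone, because for any two points

$$(w-w')^2-2(w-w')(\xi-\xi')+(\xi-\xi')(x_{m+1}-x'_{m+1})\ge\big((w-w')-(\xi-\xi')\big)^2.$$

Each $\varphi$ is $2$-Lipschitz and $\|\nabla\ell\|\le1/2$. On $Y$, the norms of $G_B$ and $G_A$ are at most $4$ and $4+3\sqrt5<12$, respectively. The claim on minimizers follows from $\sigma(x^\circ)=-\alpha$.

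Let $e=\varphi(y)-\min\varphi$, and let $d'$ be the distance from $y$ to the set of minimizers of $\varphi$ over $\mathbb R^n$. We claim that

$$d'\le3(e+e^M).\tag{6}$$

For each of the functions, $\sigma(x)\le e$. Lemma 16(a) therefore gives $\|x-P_C(x)\|\le2e$ and $\sigma(P_C(x))\le\min\{\sigma(x),0\}$. Also,

$$\rho\min\{e/\alpha,1\}\le\rho\,(e/\alpha)^M=e^M.$$

In each situation we exhibit a minimizer close to $y$.

- For $\varphi_A$ in Case II, take $(u,w,P_C(x))$. Then $d'\le2e$, which gives (6) with exponent $1$.
- For $\varphi_B$ in Case II, replace $x$ by $P_C(x)-2\min\{e,\alpha\}\sum_{i\le m}a_i$. By Lemma 16(a) and $\sigma(x)\le e-\alpha$, the new value of $\sigma$ is at most $\min\{\sigma(x),0\}-\min\{e,\alpha\}\le-\alpha$. Hence $d'\le2e+2\sqrt{2N}\min\{e,\alpha\}\le2e+3e^M$.
- In Case I with $e\ge\alpha$, take $(\max\{u,\rho\},w,P_C(x))$. Since $u\ge-e$, we get $d'\le\rho+3e\le e^M+3e$.
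- In Case I with $e<\alpha$, take $(u+\rho e/\alpha,w,P_C(x))$. Its first coordinate is nonnegative. The quantity $h=\alpha(1-u/\rho)_+$ becomes $(h-e)_+$, and $\min\{\sigma(x),0\}+(h-e)_+\le0$ because $\sigma(x)+h\le e$. The point is thus a minimizer, and $d'\le2e+e^M$.

This proves (6). Now let $y\in Y$, let $y'$ be its nearest minimizer in $\mathbb R^n$, and let $y^\circ=(0,0,x^\circ)$. The minimizer $(3y'+d'y^\circ)/(3+d')$ has norm at most $6$, and its distance from $y$ is at most $12d'/(3+d')\le4d'$. Moreover $e\le2\|y-y^\circ\|\le18$, so $e\le18e^M$. Thus $4d'\le228e^M$. □

Let $E_A$ and $E_B$ denote the errors in the two problems.

**Proposition 8.** *If $z=(u,w,x)\in Y$ and $|x_{m+1}|<\tau$, then*

$$\frac{E_A(z)}\mu+E_B(z)\ge\frac s2.$$

*Proof.* The point $v_A=(0,1,x^\circ+(1+\tau)a_{m+1})\in Y$ solves the bottom level of $A$, and $\mu(0,-1,a_{m+1})\in G_A(v_A)$. The middle gap of $A$ therefore gives

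$$E_A(z)\ge\mu(-w+x_{m+1}-\tau)\ge\mu(-w-s/2).\tag{7}$$

Next, every bottom-level solution $y'=(u',w',x')$ of $B$ satisfies

$$|u'|+\ell(x')\ge\rho.\tag{8}$$

Indeed, $x'_i+\tau_i\le2\sigma(x')$ by Lemma 16(a), so $\ell(x')\ge-\rho\sigma(x')/\alpha$. In Case II we have $\sigma(x')\le-\alpha$, and in Case I we have $\sigma(x')\le-\alpha(1-u'/\rho)$. Both give (8).

Bounding the maximum in $\psi_B$ from below by the mean of its two terms, and using (8), we find

$$\psi_B(y')\ge\frac12\Big(\rho+\frac\mu2(w'+s)^2-\mu s^2\Big)\ge\frac\mu2s^2,$$

since $\rho=2\mu s^2$. The point $v_B=(0,-s,x^\circ)\in Y$ solves the bottom level of $B$ and has $\psi_B(v_B)=\mu s^2/2$. It therefore solves the middle level of $B$, and the top gap gives

$$E_B(z)\ge w+s.\tag{9}$$

Combining (7) and (9) proves the claim. □

**Proposition 9.** *Fix a method with budget $N$ and the parameters above. There are a dimension $n$ and a frame such that, with probability at least $1/2$ over its random seed, the method returns the same point on $A$ and $B$, and this point has $|x_{m+1}|<\tau$. For a deterministic method one can take $n=3N+4$.*

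*Proof.* We may assume that exactly $N$ calls are made. For $j\le N+1$ consider the open set

$$V_j\triangleq\{y:\ |x_i|<\tau\ \text{ for }j\le i\le m+1\}.$$

Let $j\le N$. On $V_j$, Lemma 16(b) gives $\sigma=\max_{k\le j}\theta_k\sigma_k>0$, so $\varphi_A=\varphi_B$. On the same set $\ell<0$, so $\psi_B=\psi_0$, and also $G_A=\partial\psi_0$. Since $V_j$ is open, the two oracles agree on it.

Define a simulated run as follows. The $j$-th call is answered with $\partial\psi_0$, with $T_A$, and with the subdifferential of the function obtained from $\varphi_A$ by replacing $\sigma$ with $\max_{k\le j}\theta_k\sigma_k$. Denote the queries by $y^1,\dots,y^N$, the output by $y^{N+1}$, and their third components by $x^j$. Then $y^j$ depends only on the seed and on $a_1,\dots,a_{j-1}$. If

$$y^j\in V_j\qquad\text{for all }j\le N+1,\tag{10}$$

then, by induction on $j$, the true runs on $A$ and $B$ coincide with the simulated one. It thus suffices to ensure (10).

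Draw the frame uniformly at random, independently of the seed. Given the seed and $a_1,\dots,a_{j-1}$, each $a_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension at least $n-N-2$. Hence $\mathbb E(a_i^\top x^j)^2\le36/(n-N-2)$. By Markov's inequality and a union bound, (10) fails with probability at most

$$\frac{36(N+1)(m+1)}{\tau^2(n-N-2)}.$$

This is at most $1/2$ for large $n$. By Fubini's theorem, some fixed frame has the required property.

For a deterministic method, choose $a_j$ after $x^j$ is known, orthogonal to $x^1,\dots,x^j$ and to $a_1,\dots,a_{j-1}$. Choose the remaining frame vectors orthogonal to all the $x^j$ and to all earlier frame vectors. This is possible when $n-2\ge(N+1)+(m+1)$. □

**Theorem 10.** *Let $\beta_0=2736$. There is an absolute constant $c_0>0$ with the following property. For every method with budget $N\ge1$, the number $\delta\triangleq R(1,\beta_0)$ is at least $c_0N^{-1/4}$, and*

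$$R(M,\beta_0)\ge c_0\,\Phi_M(N,\delta)\qquad\forall M\in(0,1].$$

*Proof.* Replace $Y$ by $Y/12$ and each mapping $H$ by $H(12\,\cdot)/12$. Then Assumption 1 holds, and all gaps are divided by $144$. By (5) and the subgradient inequality, the rescaled problems lie in $\mathcal P(M,\beta_0)$, since $228\cdot144/12=\beta_0$. In Case II, problem $A$ lies in $\mathcal P(1,\beta_0)$.

Errors are nonnegative. So, by Propositions 8 and 9, for every $s\in[\sqrt\rho,1]$ there is a pair of rescaled problems whose expected errors $e_A,e_B$ satisfy

$$\frac{2s^2}\rho\,e_A+e_B\ge\frac s{576}.\tag{11}$$

Case I with $s=\sqrt\rho=N^{-M/4}$ gives

$$R(M,\beta_0)\ge N^{-M/4}/1728.\tag{12}$$

In particular $\delta\ge N^{-1/4}/1728$. Since the classes are nested, we also have $R(M,\beta_0)\ge\delta$.

Now let $M<1$. Use Case II, where $\rho=N^{-\kappa(M)}$ and $e_A\le\delta$, and put $s=\min\{1,\rho/(2304\,\delta)\}$. If $s\ge\sqrt\rho$, the first term of (11) is at most $s/1152$, so $R(M,\beta_0)\ge s/1152$. If $s<\sqrt\rho$, then $\delta>\sqrt\rho/2304$, so $R(M,\beta_0)\ge\delta>s/2304$. In either case,

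$$R(M,\beta_0)\ge2304^{-2}\min\{1,\ N^{-\kappa(M)}/\delta\}.\tag{13}$$

The theorem follows from (12), (13) and $R(M,\beta_0)\ge\delta$. □

The bound applies in particular to the method of [9] with any parameter sequences. It also applies to a method that is told $\beta_0$ and that the order is either $1$ or $M$. For randomized methods, our proof needs a dimension exponential in $N\log N$.

## 5 Attainable Rates and Complexity Results

Theorems 6 and 10 involve the same function $\Phi_M$. We do not know whether the factor $\log\log N$ between them is necessary, but it does not affect exponents.

**Theorem 11.** *A function $r$ is attainable if and only if there is $c\in[0,1/4]$ such that*

$$r(M)\le r_c(M)\triangleq\min\Big\{c,\ \frac M4,\ (\kappa(M)-c)_+\Big\}\qquad\forall M\in(0,1].$$

*Proof.* Theorem 6 with $\delta=N^{-c}$ shows that $r_c$ is attainable.

Conversely, let $r$ be attainable and put $c=\sup_Mr(M)$. By (12), $r(M)\le M/4$, so $c\le1/4$. Since $R_N(1,\beta_0)\le R_N(M,\beta_0)$ for every $M$, we have $R_N(1,\beta_0)\le N^{-c+o(1)}$. Inserting this in (13) gives $r(M)\le(\kappa(M)-c)_+$. □

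We say that exponents prescribed on an interval are attainable if their extension by zero is attainable.

**Corollary 12.** *Let $0<M_0\le M_1\le1$, with $M_0<1$.*

*(a) The exponents $M/4$ are attainable on $[M_0,M_1]$ if and only if*

$$M_1\le M_0\,\frac{1+M_0}{1-M_0}.$$

*For $M_1=1$ this means $M_0\ge\sqrt2-1$.*

*(b) The exponents $M/(4(1+M))$ of [9] are attainable on $[M_0,1]$ if and only if $M_0\ge(2\sqrt2-1)/7$.*

*(c) If $R_N(1,\beta_0)=\mathcal O(N^{-c})$ for some $c>0$, then $\liminf_NR_N(M,\beta_0)>0$ for every $M\le2c/(1+2c)$. For $c=1/8$ this covers all $M\le1/5$.*

*Proof.* (a) In Theorem 11 one needs $c\ge M_1/4$, and $M/4+c\le\kappa(M)$ on the interval. Since $\kappa(M)-M/4$ is increasing, such a $c$ exists exactly when $(M_0+M_1)/4\le\kappa(M_0)$. This is the stated inequality. For $M_1=1$ it reads $M_0^2+2M_0-1\ge0$.

(b) The smallest admissible value is $c=1/8$. The condition $\frac M{4(1+M)}+\frac18\le\kappa(M)$ is equivalent to $7M^2+2M-1\ge0$.

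(c) The condition on $M$ says that $\kappa(M)\le c$. Apply (13). □

Thus the complexity $\mathcal O(\delta^{-8})$ for $M=1$ can only be had by giving up uniform convergence for $M\le1/5$. By (c), no method has a dimension-free polynomial rate for every order.

## 6 On related error bounds for the problem at the bottom of the hierarchy

Section 5 of [9] compares (1) with other error bounds. The weakest of them uses the Stampacchia gap $\Theta(y)\triangleq\min_{f_y\in F(y)}\max_{v\in Y}f_y^\top(y-v)$. For $\nu\in(0,1]$ and $\beta\ge1$, let $\mathcal S(\nu,\beta)$ be the class of problems that satisfy Assumption 1 and

$$d(y)\le\beta\,\Theta(y)^\nu\qquad\forall y\in Y.$$

These classes are nested like the classes $\mathcal P(M,\beta)$, and attainability is defined in the same way.

**Theorem 13.** *A function $r$ is attainable on the classes $\mathcal S(\nu,\beta)$ if and only if there is $c\in[0,1/8]$ such that*

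$$r(\nu)\le\min\Big\{c,\ \frac\nu{4(1+\nu)},\ \Big(\frac\nu2-c\Big)_+\Big\}\qquad\forall\nu\in(0,1].$$

*In particular, the exponents $\nu/(4(1+\nu))$ are attainable on $[\nu_0,1]$ if and only if $\nu_0\ge(\sqrt{17}-1)/8$.*

*Proof.* Put $M=\nu/(1+\nu)$, so that $\kappa(M)=\nu/2$.

For sufficiency we show that problems in $\mathcal S(\nu,\beta)$ satisfy (2), so that the estimates of Theorem 6 apply. Let $d=d(y)>0$. Let $q$, with $f_q\in F(q)$, solve the GVI of $F$ on $\{p\in Y:\|p-y\|\le d/2\}$. For every $v\in Y$, the point

$$q+\tfrac12(y-q)+\tfrac d4(v-q)$$

is a convex combination of $q,y,v$ and lies within $d/2$ of $y$. Hence $f_q^\top(y-q)\ge\frac d2f_q^\top(q-v)$. Maximizing over $v$ and using $d(q)\ge d/2$, we get

$$f_q^\top(y-q)\ge\frac d2\,\Theta(q)\ge\frac d2\Big(\frac d{2\beta}\Big)^{1/\nu}\ge\Big(\frac d{2\beta}\Big)^{1/M}.$$

For necessity, consider a rescaled problem of Section 4 that lies in $\mathcal P(M,\beta_0)$. Its set $Y$ contains the ball of radius $1/4$ around a point $v^\circ\in S_1$. Since $f_y^\top(y-v^\circ)\ge0$, we have $\max_{v\in Y}f_y^\top(y-v)\ge\|f_y\|/4$. Condition (1) gives $\|f_y\|\,d(y)\ge(d(y)/\beta_0)^{1/M}$. Together these yield $d(y)\le4\beta_0^2\,\Theta(y)^\nu$.

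The hard problems therefore lie in $\mathcal S(\nu,4\beta_0^2)$. Problem $A$ of Case II belongs to $\mathcal P(1/2,\beta_0)$, so it lies in $\mathcal S(1,4\beta_0^2)$. The proofs of (12), (13) and Theorem 11 now apply to these classes.

Finally, $\frac\nu{4(1+\nu)}+\frac18\le\frac\nu2$ is equivalent to $4\nu^2+\nu-1\ge0$. □

The complexity exponent obtained in [9] under (1), including the value $8$ at order one, is thus the optimal known-order exponent under the Stampacchia bound.

Finally, suppose that $F=\partial\varphi$, $G=\partial\psi$ and $T=\partial\chi$ for finite convex functions, and that the oracle also returns function values. Let $\varphi^*,\psi^*,\chi^*$ be the minima over $Y,S_1,S_2$, respectively. We measure the error by

$$\max\{\varphi(z)-\varphi^*,\ \psi(z)-\psi^*,\ \chi(z)-\chi^*\},$$

which lies between $E(z)$ and $1$. Let $\mathcal C(M,\beta)\subseteq\mathcal P(M,\beta)$ consist of such problems that satisfy Assumption 1 and the optimal-value error bound $d(y)\le\beta(\varphi(y)-\varphi^*)^M$ on $Y$. In this setting the loss of convergence is abrupt.

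**Theorem 14.** *With this oracle and error, $r$ is attainable on the classes $\mathcal C(M,\beta)$ if and only if there is $c\in[0,1/2]$ such that*

$$r(M)\le\min\{c,M/2\}\ \text{ when }\kappa(M)\ge c,\qquad r(M)=0\ \text{ when }\kappa(M)<c.$$

*In particular, the exponents $M/2$ are attainable on $[M_0,1]$ if and only if $M_0\ge1/2$.*

*Proof.* For necessity, take $s=1$ in Section 4, replace $G_A$ by $\partial\psi_0$, and let $\chi(y)=w$. Proposition 9 still holds, because the function values also agree on the sets $V_j$. In problem $A$ the middle optimal value is $0$. If the common output has $w\le-1/2$, its error in $A$ is at least $\mu/8=\rho/16$. Otherwise its error in $B$ is at least $1/2$, by (9).

Rescale each function $h$ to $h(12\,\cdot)/144$. By (5), the problems then lie in $\mathcal C(M,\beta_0)$, and problem $A$ of Case II lies in $\mathcal C(1,\beta_0)$. Their expected errors satisfy

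$$\frac8\rho\,e_A+e_B\ge\frac1{576}.$$

Case I gives $r(M)\le M/2$. Put $c=\sup r$, so that the worst-case error on $\mathcal C(1,\beta_0)$ is at most $N^{-c+o(1)}$. If $\kappa(M)<c$, then $e_A/\rho\to0$ in Case II. Hence $e_B$ stays bounded away from zero, and $r(M)=0$.

For sufficiency we may assume $c>0$. Let $N$ be large, $\delta=N^{-c}\log N$, and $K=\lfloor N/(Q+3)\rfloor$, with $Q$ as in the proof of Theorem 6. Using the routine $\mathrm{Switch}$ of Lemma 17, proceed as follows.

1. Compute $z_1=\mathrm{Switch}(\varphi,0)$.
2. Compute $z_2=\mathrm{Switch}(\psi,\ \varphi-\varphi(z_1))$.
3. Run the index bisection of Algorithm 1, without Solve and with $\mathrm{Test}(z_2,2^{-i})$ as the test. Put $\rho=2^{-i_0}\ge\delta$.
4. Return $z=\mathrm{Switch}\big(\chi,\ \max\{\varphi-\varphi(z_1),\ \psi-\psi(z_2)-14\rho\}\big)$.

This takes at most $N$ calls. Fix $\beta$ and $M$ with $\kappa(M)\ge c$. For large $N$ we have $\omega\le1$ and $\Delta\le\delta$. Lemma 17 gives

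$$\varphi(z_1)\le\varphi^*+\varepsilon,\qquad\varphi(z_2)\le\varphi^*+2\varepsilon,\qquad\psi(z_2)\le\psi^*+\varepsilon.$$

Thus $d(z_2)\le\omega$. As in Theorem 6, Proposition 5 yields $\rho\le2\max\{\delta,\omega\}$ and $d(z_2)\le13\rho+\Delta\le14\rho$.

It follows that $\psi^*\le\psi(z_2)+14\rho$, so every point of $S_2$ satisfies the constraint in Step 4. By Lemma 17, the error of $z$ is at most $14\rho+2\varepsilon\le N^{-\min\{c,M/2\}+o(1)}$.

The last claim follows because $\kappa(M_0)\ge1/2$ exactly when $M_0\ge1/2$. □

## A Technical Results

The first lemma is the standard estimate for projected steps.

**Lemma 15.** *Let $p_{j+1}=P_Y(p_j-\gamma h_j)$, with $\gamma>0$ and $\|h_j\|\le L$. For all $v\in Y$ and $k\ge1$,*

$$2\gamma\sum_{j=1}^kh_j^\top(p_j-v)\le\|p_1-v\|^2-\|p_{k+1}-v\|^2+k\gamma^2L^2.$$

*Proof.* Expand the right-hand side of $\|p_{j+1}-v\|^2\le\|p_j-\gamma h_j-v\|^2$ and sum over $j$. □

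**Lemma 16.** *The function $\sigma$ of Section 4 is convex and $1$-Lipschitz. Moreover:*

*(a) for all $x$ and $i\le m$, $\sigma(x)\ge\frac12(x_i+\tau_i)$. If $x\in C$, then $\sigma(x)=\frac12\max_{i\le m}(x_i+\tau_i)$. If $x\notin C$, then $\sigma(x)\ge\frac12\operatorname{dist}(x,C)$;*

*(b) if $j\le m$ and $|x_i|<\tau_m/2$ for $j\le i\le m$, then $\sigma(x)=\max_{k\le j}\theta_k\sigma_k(x)>0$.*

*Proof.* The function $\sigma$ is a maximum of affine functions with slopes of norm at most $1$. Put $b=(x_i+\tau_i)_{i\le k}$. If $b$ has a positive entry, then $\sigma_k(x)=\|b_+\|$. Otherwise $\sigma_k(x)=\max_ib_i$, because the entries of a nonnegative unit vector sum to at least $1$.

(a) We have $\sigma\ge\sigma_m/2$, which gives the first and third claims. If $x\in C$, then $\sigma_k\le\sigma_m\le0$ and $\theta_k\ge1/2$, so $\sigma=\sigma_m/2$.

(b) We have $\sigma_j\ge x_j+\tau_j>\tau_j/2$. For $k>j$,

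$$\sigma_k\le\sigma_j+\frac32\sum_{i>j}\tau_i\le\sigma_j+\frac{3\tau_j}{2(7m-1)}\le\Big(1+\frac1{2m}\Big)\sigma_j.$$

Therefore $\theta_k\sigma_k\le(\theta_k+\frac1{2m})\sigma_j\le\theta_j\sigma_j$. □

The last lemma concerns Polyak's switching subgradient method [11]. Let $o$ and $h$ be convex functions whose subgradients on $Y$ have norm at most $1$. The routine $\mathrm{Switch}(o,h)$ starts in $Y$ and takes $K$ projected steps with stepsize $\varepsilon$. At an iterate $p_j$ it uses a subgradient of $o$ if $h(p_j)\le\varepsilon$, and a subgradient of $h$ otherwise. It returns an iterate of least $o$-value among those with $h(p_j)\le\varepsilon$, or any point of $Y$ if there is none.

**Lemma 17.** *If $v\in Y$ and $h(v)\le0$, then $z=\mathrm{Switch}(o,h)$ satisfies $h(z)\le\varepsilon$ and $o(z)\le o(v)+\varepsilon$.*

*Proof.* Let $h_j$ be the subgradient used at $p_j$. By Lemma 15, $h_j^\top(p_j-v)\le\varepsilon$ for some $j\le K$. If $h(p_j)>\varepsilon$, convexity would give $h_j^\top(p_j-v)\ge h(p_j)-h(v)>\varepsilon$. So $h(p_j)\le\varepsilon$ and $h_j\in\partial o(p_j)$, whence $o(p_j)\le o(v)+\varepsilon$. □
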